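# The Stalling Threshold of an Over-Relaxed Mixed Conjugate Gradient Method on Planar Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Cao proved the global convergence of a restarted conjugate gradient method whose parameter carries a factor $\lambda\le1$. We determine how far $\lambda$ can exceed $1$ on strictly convex quadratics in two variables. With exact line searches, convergence to a nonstationary point becomes possible at a condition number asymptotic to $\frac{e}{4\pi}\eta\ln(1/\eta)\exp(\pi^2/(3\eta))$ as $\eta=\ln\lambda\downarrow0$. Suppose instead that $\lambda$ is near $1$ and all Wolfe steps are allowed, with a decrease parameter below $1/2$. Then the admissible excess $\lambda-1$ at condition number $\kappa>1$ has the exact order $\sqrt{1-1/\kappa}/(1+\ln\kappa)$. No fixed $\lambda>1$ gives convergence on all such quadratics.

## 1. Introduction

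For the unconstrained problem $\min\{f(x):x\in\mathbb R^n\}$, a nonlinear conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Fletcher and Reeves [2] and Dai and Yuan [3] chose, respectively,

$$\beta_{k+1}^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}.\tag{1.2}$$

The step $\alpha_k$ is called *exact* if it gives the first local minimizer along the ray. It is a *Wolfe step* if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.3}$$

We assume throughout that $0<\delta<1/2$ and $\delta<\sigma<1$, so that exact steps on strictly convex quadratics are Wolfe steps.

The admissible size of $\beta_k$ has been studied for a long time. Al-Baali [4] proved convergence of FR under a strong Wolfe search, and Gilbert and Nocedal [5] extended this to $|\beta_k|\le\beta_k^{\rm FR}$. The work closest to ours is that of Dai and Yuan [6]. They proved convergence under (1.3) for

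$$-\frac{1-\sigma}{1+\sigma}\le\frac{\beta_k}{\beta_k^{\rm DY}}\le1,$$

and showed by a convex quadratic example that it can be lost outside this interval. Thus failure caused by an oversized parameter is not new in itself. Das Gupta et al. [8] obtained worst-case rates for FR in terms of the condition number. None of these results involves a restart test.

Powell [7] explained how FR can fall into a long series of tiny steps, and proposed a restart whenever $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$. Yang and Cao [1] used such a test with the constant $1$:

$$\beta_{k+1}=\begin{cases}\dfrac{\lambda\|g_{k+1}\|^2}{\mu|g_{k+1}^Td_k|+d_k^T(g_{k+1}-g_k)},&\text{if }\|g_{k+1}\|^2\ge|g_{k+1}^Tg_k|,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{1.4}$$

For functions that are bounded below and have Lipschitz gradients, they proved $\liminf\|g_k\|=0$ under (1.3) when $\lambda=1\le\mu$ and when $0<\lambda<1<\mu$. Their descent argument needs only $\lambda<\mu$. It is therefore natural to ask how large a factor $\lambda>1$ their test can absorb.

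We say that a run *stalls* if $x_k$ converges to a nonstationary point. The constant $1$ in (1.4) is critical for stalling, because $g_{k+1}^Tg_k/\|g_{k+1}\|^2\to1$ along such a run. Any smaller constant would force $d_k=-g_k$ for all large $k$, which would contradict the second condition in (1.3).

For quadratics in two variables with condition number $\kappa>1$, we prove the following.

* With exact steps and $\eta=\ln\lambda\downarrow0$, the transition from convergence of all runs to stalling of some runs takes place at $\kappa=(1+o(1))K(\lambda)$, where
$$K(\lambda)=\frac{e}{4\pi}\,\eta\,\ln\frac1\eta\,\exp\frac{\pi^2}{3\eta}.\tag{1.5}$$
* For any fixed $\lambda>1$ and any fixed starting point off the principal axes, the run with exact steps stalls once $\kappa$ is large enough.
* With arbitrary Wolfe steps and $\lambda$ near $1$, the transition takes place when $\lambda-1$ is of order
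$$m(\kappa)=\frac{\sqrt{1-1/\kappa}}{1+\ln\kappa}.\tag{1.6}$$
The margin thus vanishes for very well conditioned problems as well as for very badly conditioned ones.

We know of no earlier thresholds of this kind for a restarted method. Our convergence statements are for two variables only. The examples with exact steps extend to $C^2$ functions of $n\ge2$ variables whose Hessian at a minimizer is positive definite and has a suitable eigenvalue ratio.

Section 2 treats exact steps. Section 3 treats Wolfe steps and nonquadratic functions. Section 4 gives two explicit instances.

## 2. The Over-Relaxed Algorithm and Stalling Analysis

From now on $\lambda>1$, $\eta=\ln\lambda$ and $\mu\ge1$.

**Algorithm 2.1.**

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Choose an exact step or a Wolfe step $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Compute $d_{k+1}$ from (1.1) and (1.4), increase $k$ by one, and return to Step 2.

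A run that stops counts as convergent. We say that the test *passes at* $x_{k+1}$ if the first case of (1.4) occurs. We use two assumptions.

**H 2.1.** The objective is $f_\kappa(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1,\kappa)$ and $\kappa>1$.

**H 2.2.** All steps are exact.

The algorithm is invariant under isometries and under positive scalings of $x$ and $f$. Hence H 2.1 covers all strictly convex planar quadratics with condition number $\kappa$. Put

$$D(\varphi)=\cos^2\varphi+\kappa\sin^2\varphi,\qquad h(\varphi)=\frac{(\kappa-1)\sin\varphi\cos\varphi}{D(\varphi)}.\tag{2.1}$$

For a descent direction $d_k$, write $u_k=d_k/\|d_k\|=(\cos\varphi_k,\sin\varphi_k)$ and $v_k=(-\sin\varphi_k,\cos\varphi_k)$. Let $D_k=D(\varphi_k)$ and $h_k=h(\varphi_k)$, so that $Au_k=D_k(u_k+h_kv_k)$. Define $\rho_k>0$, $T_k$ and $\tau_k>-1$ by

$$g_k=\rho_k(-u_k+T_kv_k),\qquad x_{k+1}=x_k+(1+\tau_k)\frac{\rho_k}{D_k}u_k.\tag{2.2}$$

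Here $\tau_k$ is the relative error of the step. The number $T_k$ is the signed tangent of the angle between $d_k$ and $-g_k$, the angle used in Powell's analysis [7]. It vanishes at the start and after each restart. We have

$$g_{k+1}=\rho_k(\tau_ku_k+U_kv_k),\qquad U_k=T_k+(1+\tau_k)h_k,\tag{2.3}$$

$$f(x_k)-f(x_{k+1})=\frac{(1-\tau_k^2)\rho_k^2}{2D_k}.\tag{2.4}$$

Thus (1.3) means $-\sigma\le\tau_k\le1-2\delta$. The symmetries of $f_\kappa$ allow us to shift all the angles by $\pi$, or to change the signs of all $\varphi_k,T_k,U_k$ at once.

**Lemma 2.2.** *Suppose that H 2.1 holds, $d_k$ is a descent direction, $g_{k+1}\ne0$, and either $\tau_k=0$ or $\lambda\le3/2$. The test passes at $x_{k+1}$ if and only if*

$$\tau_k+U_kh_k\ge0\quad\text{and}\quad\tau_k^2+U_k^2+T_kU_k\ge\tau_k.\tag{2.5}$$

*In that case $d_{k+1}$ is a descent direction and*

$$T_{k+1}=\Lambda_kU_k,\qquad\Lambda_k=\frac{\lambda}{1+\mu|\tau_k|-(\lambda-1)\tau_k}.\tag{2.6}$$

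*If also $U_k>0$, then $\varphi_{k+1}=\varphi_k-\omega_k$, where $0<\omega_k<\pi$ and*

$$\cot\omega_k=B_kU_k+\frac{B_k\tau_k^2-\tau_k}{U_k},\qquad B_k=\frac{\lambda}{1+\tau_k+\mu|\tau_k|}.\tag{2.7}$$

*Proof.* We drop the index $k$. The test reads $\tau^2+U^2\ge|TU-\tau|$. Since $\tau^2+U^2-TU+\tau=(1+\tau)(\tau+Uh)$, this is (2.5). If the test passes, then

$$d_{k+1}=\rho\big[(B(\tau^2+U^2)-\tau)u-Uv\big],$$

which gives (2.7). Moreover,

$$-g_{k+1}^Td_{k+1}=(1-B\tau)\|g_{k+1}\|^2>0,\qquad\det(d_{k+1},g_{k+1})=BU\|g_{k+1}\|^2.$$

The second quantity divided by the first is $T_{k+1}$, which proves (2.6). □

For an exact step with $U_k>0$ and no restart, the recursion becomes

$$T_{k+1}=\lambda(T_k+h_k)=\cot\omega_k,\qquad\varphi_{k+1}=\varphi_k-\omega_k.\tag{2.8}$$

**Lemma 2.3.** *Suppose that H 2.1 holds, $T_N\ge0$, $0<\varphi_N<\pi/2$, and the steps are exact from index $N$ on. As long as $\varphi_N,\dots,\varphi_k\ge0$, the test passes at $x_{k+1}$ and (2.8) holds. If $\varphi_{k+1}$ is the first negative angle, the method restarts at $x_{k+2}$. If no angle is negative, the run stalls.*

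*Proof.* While the angles are nonnegative, induction gives $h_k\ge0$ and $U_k>0$. Hence (2.5) holds, $T_{k+1}\ge\lambda T_k$, and $0<\omega_k<\pi/2$. We have

$$u_{k+1}=\sin\omega_k\,(T_{k+1}u_k-v_k),\qquad u_k=\sin\omega_k\,(T_{k+1}u_{k+1}+v_{k+1}).$$

Computing $u_k^TAu_{k+1}$ in two ways gives

$$\frac{u_k^TAu_{k+1}}{\sin\omega_k}=D_{k+1}U_{k+1}=D_k(T_{k+1}-h_k)>0.\tag{2.9}$$

If $\varphi_{k+1}<0$, then $\varphi_{k+1}>-\pi/2$. Thus $U_{k+1}h_{k+1}<0$, and the test fails at $x_{k+2}$.

If no angle is negative, $T_k$ grows at least geometrically. From $\|g_{k+1}\|=\rho_kU_k=\rho_{k+1}(1+\lambda^2U_k^2)^{1/2}$ we get $\rho_{k+1}\le\rho_k/\lambda$, so $x_k$ converges by (2.2). For $k>N$,

$$\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{U_k}{(1+T_k^2)^{1/2}}\ge(1+T_k^{-2})^{-1/2}.$$

The product of these lower bounds is positive, so the limit is not stationary. □

Call $\varphi_1\in(0,\pi/2)$ *trapped* if (2.8), started with $T_1=0$, gives $\varphi_k>0$ for all $k$. Call it *strictly trapped* if $\inf\varphi_k>0$.

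An exact steepest descent step along an axis ends the run. Any other exact steepest descent step multiplies $f$ by at most $1-1/\kappa$, by (2.4), so a run with infinitely many restarts converges to $0$. Under H 2.1 and H 2.2, Lemma 2.3 therefore shows that **every run converges to $0$ or stalls, and a stalling run exists if and only if some angle is trapped.**

To decide which angles are trapped, we measure directions in the metric of $A$. For $|\varphi_k|<\pi/2$, define $s_k\in(0,\pi)$ by $A^{1/2}u_k=\sqrt{D_k}(\sin s_k,\cos s_k)$. Put

$$y_k=\tan\frac{s_k}2,\qquad\Delta_k=s_{k+1}-s_k,\qquad\xi_k=\frac{\sin s_{k+1}}{\sin\Delta_k}.\tag{2.10}$$

Since $\cot s_k=\sqrt\kappa\tan\varphi_k$, the angles $s_k$ increase along (2.8), and $\varphi_k>0$ is equivalent to $y_k<1$.

**Lemma 2.4.** *Suppose that H 2.1 and H 2.2 hold and $\varphi_1,\dots,\varphi_k\in(0,\pi/2)$. Then*

$$\frac{y_k}{y_{k+1}}=1-\frac{1-y_k\tan(\Delta_k/2)}{\xi_k}\ge1-\frac1{\xi_k}.\tag{2.11}$$

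*Moreover,*

$$\xi_{k+1}\ge\lambda\xi_k\cos\Delta_k\ \text{ if }\varphi_{k+1}>0,\qquad\xi_k\le\frac{\lambda^{k-1}\xi_1}{\cos^2\varphi_2}\ \text{ if $\varphi_1$ is trapped}.\tag{2.12}$$

*With $a=\sin^2\varphi_1$ and $z=\lambda(1-1/D_1)$,*

$$\xi_1=\frac{a+z(1-a)}{\cos s_1},\qquad\tan\varphi_2=\frac{(z-1)\tan\varphi_1}{z+\tan^2\varphi_1}.\tag{2.13}$$

*Proof.* Let $p=s_k/2$ and $q=\Delta_k/2$. Then

$$1-\frac{y_k}{y_{k+1}}=\frac{\sin q}{\cos p\,\sin(p+q)},\qquad\xi_k=\frac{\sin(p+q)\cos(p+q)}{\sin q\cos q}.$$

The product of these two numbers is $1-\tan p\tan q$, which proves (2.11).

Take the determinant and the inner product of $A^{1/2}u_k$ and $A^{1/2}u_{k+1}$, and use (2.9). This gives

$$\sin\Delta_k=\frac{\sqrt\kappa\sin\omega_k}{\sqrt{D_kD_{k+1}}},\qquad\cos\Delta_k=U_{k+1}\sin\omega_k\sqrt{\frac{D_{k+1}}{D_k}},\qquad\xi_k=\sqrt{\frac{D_k}{\kappa}}\,\frac{\cos\varphi_{k+1}}{\sin\omega_k}.$$

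If $\varphi_{k+1}>0$, then $\lambda U_{k+1}=\cot\omega_{k+1}$, and so

$$\frac{\xi_{k+1}}{\lambda\xi_k\cos\Delta_k}=\frac{\cos\varphi_{k+2}}{\cos\varphi_{k+1}\cos\omega_{k+1}}=1+\tan\varphi_{k+1}\tan\omega_{k+1}\ge1.$$

If $\varphi_{k+2}>0$ as well, then $\cos\varphi_{k+1}\le\cos\varphi_{k+2}\cos\omega_{k+1}$. The same ratio is then at most $\cos^2\varphi_{k+2}/\cos^2\varphi_{k+1}$. These upper bounds telescope, and (2.12) follows.

Finally, $\cot\omega_1=\lambda h_1=z\cot\varphi_1$ and $\sqrt{D_1/\kappa}=\sin\varphi_1/\cos s_1$. Substituting $\varphi_2=\varphi_1-\omega_1$ gives (2.13). □

Relations (2.11) and (2.12) lead to the decreasing function

$$F(X)=\prod_{j\ge0}\Big(1-\frac1{\lambda^jX}\Big)^{-1},\qquad X>1.$$

It satisfies $F(\lambda X)=(1-1/X)F(X)$, and

$$\ln F(X)\ge\frac1{\eta X},\qquad-\frac{d\ln F}{d\ln X}=\sum_{j\ge0}\frac1{\lambda^jX-1}\le\frac{\lambda}{\eta(X-1)}.\tag{2.14}$$

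**Lemma 2.5.** *Suppose that H 2.1 and H 2.2 hold and $0<\varphi_1<\pi/2$.*

*(i) Let $\bar s\in(0,\pi/2)$ and $X=\xi_1\cos\bar s$. If $X>1$ and $y_1F(X)\le\tan(\bar s/2)$, then $\varphi_1$ is strictly trapped.*

*There are absolute constants $C,\eta_0>0$ such that the following also hold for $\eta\le\eta_0$.*

*(ii) If $\xi_1>1$ and $y_1F(\xi_1)\le e^{-C\eta}$, then $\varphi_1$ is strictly trapped.*

*(iii) If $\varphi_1$ is trapped, then $\xi_1>1$ and $y_2F(\lambda\xi_1/\cos^2\varphi_2)\le e^{C\eta}$.*

*Proof.* (i) Clearly $s_1\le\bar s$. Suppose that $s_1,\dots,s_k\le\bar s$. For $j\le k$ we have $\prod_{i<j}\cos\Delta_i\ge\cos(s_j-s_1)\ge\cos\bar s$, so $\xi_j\ge\lambda^{j-1}X$ by (2.12). Then (2.11) gives $y_{k+1}\le y_1F(X)$, and hence $s_{k+1}\le\bar s$.

In the other two parts all implied constants are absolute. We use

$$\sup_{X\ge\lambda}\frac{e^{-1/(2\eta X)}}{X-1}=O(\eta).\tag{2.15}$$

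Indeed, the quotient is at most $4\eta/e$ for $X\ge2$, and at most $\eta^{-1}e^{-1/(4\eta)}$ for $\lambda\le X\le2$.

(ii) Put $V_k=y_kF(\xi_k)$. Suppose that $\varphi_1,\dots,\varphi_k>0$, $\xi_k>1$ and $V_k\le1$, and let $X=\lambda\xi_k$. By (2.11) and (2.14),

$$y_{k+1}\le V_k/F(X)\le e^{-1/(\eta X)}<1.$$

Thus $\varphi_{k+1}>0$, and

$$\Delta_k\le\frac\pi2\sin\Delta_k\le\frac{\pi y_{k+1}}{\xi_k}=O\big(\eta e^{-1/(2\eta X)}\big).$$

In particular, $1-\cos\Delta_k=O(\eta^2)$. Since $X>\lambda$, it follows that $X\cos\Delta_k-1\ge(X-1)/2$ for small $\eta$. Therefore $\xi_{k+1}\ge X\cos\Delta_k>1$. By (2.14) and (2.15),

$$\ln\frac{V_{k+1}}{V_k}\le\ln\frac{F(X\cos\Delta_k)}{F(X)}=O\Big(\frac{\Delta_k^2}{\eta(X-1)}\Big)=O(\eta\Delta_k).$$

We have $\Delta_1+\dots+\Delta_k<\pi/2$. For large $C$, induction therefore gives $y_k\le V_k\le e^{-C\eta/2}$ for all $k$.

(iii) Since $\varphi_2>0$, (2.13) gives $z>1$ and $\xi_1>1$. Put

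$$X_k=\lambda^{k-1}\xi_1/\cos^2\varphi_2,\qquad p_k=y_k\tan(\Delta_k/2).$$

The two factors of $p_k$ have sum at most $y_{k+1}<1$, so $p_k\le1/4$. By (2.11) and (2.12),

$$\frac{y_k}{y_{k+1}}\le1-\frac{1-p_k}{X_k}=\Big(1-\frac1{X_k}\Big)\Big(1+\frac{p_k}{X_k-1}\Big).\tag{2.16}$$

The middle expression is at most $e^{-1/(2X_k)}$. Multiplying these bounds from index $k$ on gives $y_k\le e^{-1/(2\eta X_k)}$. Hence $p_k/(X_k-1)=O(\eta\Delta_k)$ for $k\ge2$, by (2.15). Now multiply (2.16) over all $k\ge2$, and use $y_k<1$ and $\sum\Delta_k\le\pi/2$. □

Let $P=F(\lambda)=\prod_{j\ge1}(1-\lambda^{-j})^{-1}$. We need two classical facts [9, Chapter 10]. As $\eta\downarrow0$,

$$P\sim\sqrt{\frac\eta{2\pi}}\exp\frac{\pi^2}{6\eta},\qquad F(\lambda^x)\sim\Gamma(x)\,\eta^{x-1}P\quad(x>0).\tag{2.17}$$

The first follows from the transformation law of Dedekind's eta function. The second is the limit $\Gamma_q(x)\to\Gamma(x)$, where $q=1/\lambda$ and $\Gamma_q(x)=(1-q)^{1-x}F(\lambda^x)/P$. It is uniform on compact subsets of $(0,\infty)$ because $\ln\Gamma_q$ is convex.

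**Theorem 2.6.** *Suppose that H 2.1 and H 2.2 hold, and let $K$ be given by (1.5). For every $\theta\in(0,1)$ there is $\lambda_\theta>1$, depending only on $\theta$, such that the following hold for $1<\lambda\le\lambda_\theta$.*

*(a) If $\kappa\le(1-\theta)K(\lambda)$, every run of Algorithm 2.1 converges to the minimizer.*

*(b) If $\kappa\ge(1+\theta)K(\lambda)$, there is a strictly trapped angle. The corresponding run never restarts, and it stalls.*

*Proof.* Put $\ell=\ln(1/\eta)$. By (2.17), $K(\lambda)\sim\frac e2\ell P^2$. The error terms below are uniform in $\kappa$ and $\varphi_1$.

(a) Suppose that $\varphi_1$ is trapped. Then $1<z<\lambda$, and (2.13) gives

$$\tan\varphi_2\le(\lambda-1)\sqrt{a(1-a)},\qquad\cos^{-2}\varphi_2=1+O(\eta^2).$$

Also $\sin^2s_1\le1/D_1<1-1/\lambda$, so $\xi_1\le\lambda^{3/2}$. Lemma 2.5(iii) and (2.14) yield $y_2\le e^{C\eta}/F(\lambda^3)=O(\eta)$. Hence $s_1<s_2=O(\eta)$. Returning to (2.13), we find

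$$\frac{\lambda\xi_1}{\cos^2\varphi_2}\le\lambda^{2-a+O(\eta)},\qquad y_2=\frac{1+o(1)}{2\sqrt\kappa\tan\varphi_2}\ge\frac{1-o(1)}{2\eta\sqrt{\kappa a(1-a)}}.$$

A second application of Lemma 2.5(iii), now with (2.17), gives

$$2\sqrt\kappa\ge(1-o(1))\,P\cdot\frac{\Gamma(2-a)}{\sqrt{1-a}}\cdot\frac{e^{a\ell}}{\sqrt a}.$$

The function $\ln\Gamma$ is convex, vanishes at $2$, and has slope less than $1/2$ there. Thus $\Gamma(2-a)\ge e^{-a/2}\ge\sqrt{1-a}$. The minimum of $e^{a\ell}/\sqrt a$ over $a>0$ is $\sqrt{2e\ell}$. Therefore $\kappa\ge(1-o(1))\frac e2\ell P^2$, which proves (a).

(b) Choose $\varphi_1$ with $a=1/(2\ell)$. For small $\eta$ we have $D_1\ge\kappa a\ge\eta^{-2}$. By (2.13) and the inequality of arithmetic and geometric means,

$$\xi_1\ge(1-\eta^2)\big(a+\lambda(1-a)\big)\ge\lambda^{1-a-2\eta}>1.$$

Hence $F(\xi_1)\le(1+o(1))\sqrt e\,P$ by (2.17). Also $y_1\le\frac12\tan s_1\le\sqrt{\ell/(2\kappa)}$. Consequently,

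$$y_1F(\xi_1)\le(1+o(1))(1+\theta)^{-1/2},$$

and Lemma 2.5(ii) applies. □

When $\kappa$ is large, stalling does not require a special starting point.

**Theorem 2.7.** *Suppose that H 2.1 and H 2.2 hold. Fix any $\lambda>1$ and any $x_1\in\mathbb R^2$ with nonzero coordinates. For all sufficiently large $\kappa$, the run from $x_1$ restarts exactly once and then stalls.*

*Proof.* By symmetry, $\tan\varphi_1=\kappa b$ with a fixed $b>0$. Let $\kappa\to\infty$. Then $z\to\lambda$ and $T_2=z\cot\varphi_1\to0$. By (2.13), $\tan\varphi_2\sim(\lambda-1)/(\kappa b)$. It follows that

$$h_2\to\frac{\lambda-1}{b},\qquad T_3\to w=\frac{\lambda(\lambda-1)}b,\qquad\varphi_3\to\arctan w-\frac\pi2<0.$$

By Lemma 2.3, the method restarts at $x_4$. Since $d_4\perp d_3$, the new angle tends to $\arctan w\in(0,\pi/2)$ modulo $\pi$.

Regard $x_4$ as a new starting point. For this start, $y_1\to0$, and $\xi_1$ tends to a limit greater than $1$ by (2.13). Lemma 2.5(i) applies with a small fixed $\bar s$. □

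Thus the convergence theorems of [1] extend to no $\lambda>1$, whatever the value of $\mu$.

## 3. Generalization to Wolfe Steps and Smooth Functions

In Theorems 3.1–3.3, the constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\mu$. The function $m$ is defined in (1.6).

**Theorem 3.1.** *Suppose that H 2.1 holds. There is $c\in(0,1/2]$, depending only on $\mu$, with the following property. If $\lambda-1\le c\,m(\kappa)$, then every run of Algorithm 2.1 with Wolfe steps converges to the minimizer at least linearly.*

*Proof.* Put $r(\varphi)=\sqrt{D(\varphi)/\kappa}$ and $r_k=r(\varphi_k)$. Then

$$\kappa^{-1/2}\le r\le1,\qquad|r'|\le1,\qquad h=\frac{r'}r,\qquad\int_0^\pi\frac{d\varphi}{r}\lesssim1+\ln\kappa.\tag{3.1}$$

Define

$$Z_k=|T_k|\frac{\sqrt{2f(x_k)}}{\|g_k\|}.$$

Since $2f(x_k)=g_k^TA^{-1}g_k$, the fraction equals $r(\psi)$, where $\psi$ is the angle of a vector orthogonal to $g_k$. If $T_k\neq0$, (2.2) allows us to take $|\psi-\varphi_k|\le1/|T_k|$. Hence

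$$|T_k|\le\sqrt\kappa\,Z_k,\qquad\big|Z_k-|T_k|r_k\big|\le1.\tag{3.2}$$

A restart at $x_{k+1}$ gives $Z_{k+1}=0$. If the test passes, we use (2.6), $\|g_{k+1}\|\ge\rho_k|U_k|$ and $f(x_{k+1})\le f(x_k)$ to obtain

$$Z_{k+1}\le\Lambda_k\sqrt{1+T_k^2}\,\frac{\sqrt{2f(x_k)}}{\|g_k\|}.$$

This is a weighted form of the recursion of Dai and Yuan [3] for $\|d_k\|^2/(g_k^Td_k)^2$. Since $\lambda\le3/2$ and $|\tau_k|<1$, we have $\Lambda_k\le\lambda/(1+|\tau_k|/2)\le e^{\eta-|\tau_k|/3}$. Therefore

$$Z_{k+1}\le2(Z_k+1),\qquad\ln\frac{Z_{k+1}}{Z_k}\le\eta-\frac{|\tau_k|}3+\frac1{2T_k^2},\tag{3.3}$$

where the second inequality requires $Z_k,Z_{k+1}>0$.

Let $M=M_0/\sqrt{1-1/\kappa}$, where $M_0$ is a large constant depending only on $\mu$. We claim that $Z_k\le6M$ for all $k$.

Suppose not. Let $j$ be the first index with $Z_j>6M$, and let $i-1$ be the last earlier index with $Z_{i-1}<M$. It exists because $Z_1=0$. By (3.3), $Z_i\le3M$, so $i<j$.

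For $i\le k<j$, we have $M\le Z_k\le6M$, and the test passes at $x_{k+1}$. By (3.1), $|U_k-T_k|r_k\le2$. Together with (3.2), this shows that $T_k$, $U_k$ and $T_{k+1}$ have the same sign. By symmetry we take it to be positive. Since $B_k\asymp1$, (2.7) gives

$$T_k\asymp U_k\asymp M/r_k,\qquad\omega_k\asymp r_k/M.\tag{3.4}$$

For large $M_0$, it follows that $r\le2r_k$ on $[\varphi_{k+1},\varphi_k]$. Thus each step contributes $\gtrsim1/M$ to the integral of $1/r$.

Let $l$ be the first index in $(i,j]$ with $\varphi_i-\varphi_l\ge2\pi$, or let $l=j$ if there is none. Then $\sum_{i\le k<l}\omega_k\le3\pi$. By (3.1) and (3.4),

$$l-i\lesssim M(1+\ln\kappa),\qquad\sum_{i\le k<l}T_k^{-2}\lesssim\frac1M\sum_{i\le k<l}\omega_k\lesssim\frac1M.$$

Summing (3.3), we obtain a constant $C_1=C_1(\mu)$ such that

$$\ln\frac{Z_l}{Z_i}+\frac13\sum_{i\le k<l}|\tau_k|\le C_1\Big(cM_0+\frac1{M_0}\Big)\le\frac12,$$

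provided that $M_0$ is chosen large and then $c$ is chosen small. Hence $Z_l\le3\sqrt e\,M<6M$. So $l<j$, and the direction has made a full turn. Since $Z_l/Z_i\ge1/3$, we also have

$$\sum_{i\le k<l}|\tau_k|<5.\tag{3.5}$$

During this turn the angles cross a translate of $[-\pi/3,-\pi/6]$ by a multiple of $\pi$. By (3.4), $\gtrsim M$ of them lie in that interval. There $-h_k\ge\frac{\sqrt3}4(1-1/\kappa)$, and (2.5) forces

$$\tau_k\ge-U_kh_k\gtrsim M(1-1/\kappa).$$

The sum in (3.5) is therefore $\gtrsim M^2(1-1/\kappa)=M_0^2$. This is a contradiction for large $M_0$, and the claim follows.

Now $|T_k|\le6M\sqrt\kappa$. From (2.4) and $\|g_k\|^2\ge2f(x_k)$ we conclude that

$$f(x_{k+1})\le\Big(1-\frac{2\delta(1-\sigma)}{\kappa(1+36\kappa M^2)}\Big)f(x_k).\qquad\square$$

The next theorem shows that the factor $\sqrt{1-1/\kappa}$ is needed. For $\lambda$ near $1$, it concerns problems on which exact steps always succeed, by Theorem 2.6(a).

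**Theorem 3.2.** *Suppose that H 2.1 holds. There are $c_0>0$ and $\lambda_0>1$, depending only on $\mu,\delta,\sigma$, with the following property. If $\lambda\le\lambda_0$ and $\kappa-1\le c_0(\lambda-1)^2$, then from every starting point off the axes there is a stalling run whose steps are Wolfe steps with $0\le\tau_k\le2(\lambda-1)$.*

*Proof.* Put $\gamma=\lambda-1$ and $\varepsilon=\kappa-1$. We take $c_0$ and $\lambda_0-1$ small, and in particular $2\gamma\le1-2\delta$. From (2.1),

$$|h|\le\varepsilon/2,\qquad|h'|\le\varepsilon,\qquad|h(\varphi)+h(\varphi-\pi/2)|\le\varepsilon|h(\varphi)|.\tag{3.6}$$

By symmetry, assume that $h_1>0$. The run has three stages.

*Stage 1.* While $T_k<4/\gamma$, put $h_k^-=\max\{0,-h_k\}$ and choose

$$\tau_k=h_k^-U_k,\qquad U_k=\frac{T_k+h_k}{1+(h_k^-)^2}.$$

This choice is consistent with (2.3). Suppose that $T_k\ge0$ and $U_k>0$, as is true for $k=1$. Then $T_k\ge h_k^-$, so (2.5) holds. Also $U_k\le5/\gamma$ and $0\le\tau_k\le\varepsilon U_k\le5c_0\gamma$. Hence $\Lambda_k\ge1+\gamma/2$.

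By (2.7), $|\omega_k-\pi/2|\le|\cot\omega_k|\le2U_k+|h_k|$. By (2.3), $|h_k|\le U_k+T_k$. Thus (3.6) gives $|h_k+h_{k+1}|\le4\varepsilon(U_k+T_k)$, and

$$\begin{aligned}T_{k+1}+h_{k+1}&=(\Lambda_k-1)U_k+T_k+\tau_kh_k+(h_k+h_{k+1})\\&\ge(\gamma/2-5\varepsilon)U_k+(1-4\varepsilon)T_k.\end{aligned}$$

If the stage continues, it follows that

$$U_{k+1}\ge\frac\gamma4U_k+(1-5\varepsilon)T_k>0.$$

For $k\ge2$ we have $T_k\ge(1+\gamma/2)U_{k-1}$, so $U_{k+1}\ge(1+\gamma/4)U_{k-1}$. The stage therefore ends after finitely many steps, with $4/\gamma\le T_k\le8/\gamma$.

*Stage 2.* Take $\tau_k=\gamma/(\mu-\gamma)\in[\gamma/\mu,2\gamma]$, so that $\Lambda_k=1$. While $3/\gamma\le T_k\le9/\gamma$, we have $|U_kh_k|\le5c_0\gamma<\tau_k<T_kU_k$. Thus the test passes, $|T_{k+1}-T_k|\le\varepsilon$, and $\omega_k\asymp\gamma$.

A full turn takes $O(1/\gamma)$ steps and changes $T_k$ by $O(\varepsilon/\gamma)<1/\gamma$. So $T_k$ remains in the stated range throughout the turn. For small $\gamma$ we have $\omega_k<\pi/12$. We therefore reach an index $N$ with $T_N\ge3/\gamma$ and $\varphi_N\in[\pi/4,\pi/3]$ modulo $\pi$.

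*Stage 3.* Take exact steps from index $N$ on. While the angles are nonnegative, $T_{N+j}\ge3\lambda^j/\gamma$. Their total decrease is thus at most

$$\sum_{j\ge1}\frac{\gamma}{3\lambda^j}=\frac13<\frac\pi4.$$

No angle becomes negative, and the run stalls by Lemma 2.3. □

**Theorem 3.3.** *Suppose that H 2.1 holds. There are $c,C>0$ and $\lambda_1>1$, depending only on $\mu,\delta,\sigma$, such that the following hold for $1<\lambda\le\lambda_1$.*

*(a) If $\lambda-1\le c\,m(\kappa)$, every run with Wolfe steps converges to the minimizer at least linearly.*

*(b) If $\lambda-1\ge C\,m(\kappa)$, some run with Wolfe steps stalls.*

*Proof.* Part (a) is Theorem 3.1. For (b), take $C$ large and $\lambda_1$ near $1$. If $\kappa\le2$, the hypothesis gives $\kappa-1\le6(\lambda-1)^2/C^2$, and Theorem 3.2 applies. If $\kappa>2$, it gives $\ln\kappa\ge4/\eta$. Since $4>\pi^2/3$, Theorem 2.6(b) applies. □

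Finally, stalling with exact steps is stable under changes of the starting point, the objective and the dimension.

**Theorem 3.4.** *Let $\lambda$ and $\kappa$ admit a strictly trapped angle. Let $f:\mathbb R^n\to\mathbb R$ be $C^2$ near a stationary point $x^*$. Suppose that $\nabla^2f(x^*)$ is positive definite and has two eigenvalues with ratio $\kappa$. Then every neighborhood of $x^*$ contains a nonempty open set of starting points from which Algorithm 2.1 with exact steps stalls.*

*Proof.* We may assume that $x^*=0$, $f(0)=0$ and $H=\nabla^2f(0)=\operatorname{diag}(1,\kappa,\dots)$. The strictly trapped planar run is also a run for $\frac12x^THx$, and all its tests pass strictly. Along it, $x_k\to\bar x$, $u_k\to\bar u$, $\varphi_k\to\bar\varphi>0$ and $\rho_k\to0$. By (2.3), $\bar g=H\bar x$ satisfies

$$\bar g^TH\bar u=\|\bar g\|D(\bar\varphi)h(\bar\varphi)>0.$$

As $t\downarrow0$, the functions $f^t(x)=t^{-2}f(tx)$ converge to $\frac12x^THx$ in $C^2$ on every ball. Fix a large open ball containing the closure of the run. On this ball, $\nabla^2f^t\succeq\nu I$ for some $\nu>0$ and all small $t$. There is also $b>0$ such that, for all small $t$,

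$$\|\nabla f^t(x)\|\ge\|\bar g\|/2,\qquad\nabla f^t(x)^T\nabla f^t(x')>0,\qquad\nabla f^t(x)^T\nabla^2f^t(x')u>0\tag{3.7}$$

whenever $x,x'$ are within $b$ of $\bar x$ and $u$ is within $b$ of $\bar u$.

Consider a run for $f^t$, with $u_k=d_k/\|d_k\|$ and $\rho_k=-g_k^Tu_k$. Suppose that $x_k,u_k$ are within $b/2$ of $\bar x,\bar u$, and that $\rho_k\le\nu b/2$. The exact step has length at most $\rho_k/\nu$. By (3.7), both $g_{k+1}^Tg_k$ and $g_{k+1}^T(g_{k+1}-g_k)$ are positive. So the test passes, and

$$d_{k+1}=-g_{k+1}+\frac{\lambda\|g_{k+1}\|^2}{\rho_k}u_k.$$

The two terms are orthogonal. Hence

$$\rho_{k+1}\le\rho_k/\lambda,\qquad\|u_{k+1}-u_k\|\le2\rho_k/\|\bar g\|.$$

Summing these geometric bounds gives a number $\rho^*>0$, independent of $t$, with the following property. If $x_N,u_N$ are at distance less than $b/4$ from $\bar x,\bar u$ and $\rho_N<\rho^*$, then all later $x_k,u_k$ stay within $b/2$ of $\bar x,\bar u$, and the run stalls.

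The planar run satisfies these open conditions at some index $N$. Its first $N$ steps depend continuously on the starting point and on the objective, by strong convexity and the strictness of the tests. Thus, for small $t$, an open set of starting points near $x_1$ gives stalling runs for $f^t$. Scaling by $t$ completes the proof. □

## 4. Numerical Results

Both examples use exact steps and can be checked by hand.

**Example 4.1.** Let $\kappa=25$, $\lambda=2$ and $x_1=(25,1)$. Recursion (2.8) gives $T_2=24/13$, $\tan\varphi_2=11/37$, and the rounded values in Table 1.

**Table 1:** The first iterations of Example 4.1.

| $k$ | $T_k$ | $\tan\varphi_k$ | $\lVert g_k\rVert$ |
|---|---|---|---|
| 1 | 0 | 1 | 35.36 |
| 2 | 1.846 | 0.2973 | 32.64 |
| 3 | 8.138 | 0.1683 | 63.25 |
| 4 | 21.01 | 0.1197 | 81.02 |
| 5 | 46.24 | 0.0978 | 89.08 |

Here $\varphi_3>0.16$, while the later turns add up to at most $\sum_{j\ge1}2^{-j}/T_3<0.13$. The run never restarts, and it stalls.

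**Example 4.2.** Let $\lambda\ge1.2$, $\kappa\ge10^{12}$ and $\varphi_1=\pi/4$. In Lemma 2.5(i), take $\cos\bar s=0.97$. By (2.13), $\xi_1>1.0999$, so $X>1.066$. Comparison with an integral gives $\ln P\le\pi^2/(6\eta)$, and hence $P<8300$. Since $F(X)\le PX/(X-1)$,

$$y_1F(X)\le5\cdot10^{-7}\cdot8300\cdot16.2<0.07<\tan(\bar s/2).$$

The angle is therefore strictly trapped.

One of the test problems in [1] is Brown's badly scaled function [10],

$$f(p,q)=(p-10^6)^2+(q-2\cdot10^{-6})^2+(pq-2)^2.$$

Its Hessian at the minimizer is $2(I+ww^T)$ with $w=(2\cdot10^{-6},10^6)^T$, and has condition number greater than $10^{12}$. By Theorem 3.4, for every $\lambda\ge1.2$ there are open sets of stalling starting points arbitrarily close to the minimizer. This includes $\lambda=1.2$ and $\mu=1.5$, for which the descent condition $\lambda<\mu$ of [1] holds.
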